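\documentclass[11pt]{article}

\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\lamL}{\lambda_{\mathrm L}}
\newcommand{\bL}{\hat\beta_{\mathrm L}}
\newcommand{\SE}{\Sigma_{n,E}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}

\title{Estimating the Prediction Improvement of Lasso Refitting\\ and Choosing the Penalty Matrix}
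\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider corrections of the Lasso on its selected variables, including least squares, ridge and generalized ridge refitting. The resulting improvement in prediction loss is an observable gain minus a noise term created by model selection, and the two can be of the same order. We show that the realized noise term can be estimated from the small nonzero coefficients of a single Lasso fit. The result holds under Gaussian noise of known variance, for every fixed design in general position, every mean vector and every tuning parameter. For a ridge correction on \(k\) selected variables, the error grows like \(\sqrt k\) up to logarithms, while the noise term can grow like \(k\). A lower bound shows that this accuracy is optimal up to a factor \(\log^2k\). As a consequence, a quadratic program chooses the penalty matrix from the data. With high probability its refit is no worse than the Lasso, and it matches the best candidate penalty with leading constant one. The remainder is \(\sigma^2/n\) times logarithms, divided by the smallest eigenvalue of the selected Gram matrix. For regularized candidates, a second bound needs no eigenvalue condition.
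\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Lasso \citep{tibshirani1996} is often followed by a second fit on the selected variables, with the aim of undoing its shrinkage \citep{meinshausen2007,belloni2013,chzhen2019}. The second fit sometimes helps and sometimes does harm \citep{lederer2013}. \citet{liu2026b} placed many such procedures in one family. If \(E\) is the Lasso equicorrelation set, \(s\) its sign vector and \(\SE\) the selected Gram matrix, a penalty matrix \(A\) produces the correction
\begin{align}
\hat\delta_{A}=(\SE+A^\top A)^{-1}\lamL s
\label{eq:ridge}
\end{align}
of the coordinates in \(E\). We ask whether a given correction improves prediction on the data at hand, and how \(A\) should be chosen.

The decrease in prediction loss produced by a correction \(\delta\) has the form
\begin{align*}
\Delta(\delta)=H(\delta)-2N(\delta),
\qquad
N(\delta)=\frac1n\langle X_E\delta,\varepsilon\rangle,
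\end{align*}
where the gain \(H(\delta)\) is observable. \citet{liu2026b} bounds \(\Ex N(\hat\delta_A)\) by localizing the selected model. At the usual tuning level, that bound is negligible only when the signed support is recovered with high probability. The noise term can indeed outweigh the gain. For an orthogonal design without signal, least squares refitting on \(k=|E|\) variables has \(N\geq\lamL^2k=H\). Deciding whether to refit therefore calls for an estimate of the noise term. Stein's formula does not supply one, because the refit jumps whenever the selected set changes.

Our main result provides such an estimate. It has the form
\begin{align*}
\widehat N(\delta)=\frac{\sigma^2}{nh}\sum_{j\in E}s_j\delta_j\,
K\left(\frac{|\hat\beta_{\mathrm L,j}|}{h}\right),
\end{align*}
with an explicit polynomial kernel \(K\) on \([0,1]\) and an explicit bandwidth \(h\). At any fixed confidence level, Theorem~\ref{thm:main} gives
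\begin{align}
|N(\delta)-\widehat N(\delta)|
\lesssim\frac{\sigma}{\sqrt n}
\left\{\frac{\|X_E\delta\|_2}{\sqrt n}+\sqrt{\log(ep)}\,\log^2(ek)\,\|\delta\|_2\right\}.
\label{eq:intro-main}
\end{align}
The first term is the fluctuation that would be present for a model fixed in advance. The second is the cost of selection. H\"older's inequality and union bounds over supports lead to \(\|\delta\|_1\) or to an extra factor \(\sqrt k\), and \eqref{eq:intro-main} avoids both. It requires no sparsity, signal strength, support recovery or restricted eigenvalue condition, and \(\lamL\) may lie below the noise level.

The bound leads to a choice of the penalty. Given \(M\) candidate penalty families, Theorem~\ref{thm:oracle} constructs a correction \(\tilde\delta\) such that, with probability at least \(1-\alpha\),
\begin{align*}
\Delta(\tilde\delta)\geq0
\qquad\text{and}\qquad
\Delta(\tilde\delta)\geq\max_{i\leq M}\Delta(\hat\delta_{A_i})
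-\frac{C\sigma^2\log^6(epM/\alpha)}{n\,\lambda_{\min}(\SE)}.
\end{align*}
The remainder has no factor \(k\). For comparison, aggregation of least squares fits on selected supports \citep{bellec2016} has a remainder of order \(\sigma^2k\log(ep/k)/n\), which can be as large as the entire gain from refitting. If the candidate penalties are bounded below, a second form of our remainder applies to arbitrarily ill conditioned designs. The procedure uses neither sample splitting nor added noise.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:density} expresses the expected noise term through the density of the Lasso coefficients at zero. Section~\ref{sec:estimation} proves \eqref{eq:intro-main} and the corresponding lower bound. Section~\ref{sec:choice} treats the choice of \(A\) and \(\lamL\) and compares the results with earlier work. Two auxiliary lemmas are proved in the appendix.

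\section{Setup and Notation}
\label{sec:setup}

We write \([p]=\{1,\ldots,p\}\), and \(X_F\) for the columns of \(X\) indexed by \(F\subseteq[p]\). The symbol \(\lesssim\) hides a universal constant. Sums over an empty set are zero.

\begin{assumption}[Model]
\label{ass:model}
We observe \(y=\mu+\varepsilon\), where \(\mu\in\R^n\) is arbitrary, \(\varepsilon\sim N(0,\sigma^2I_n)\), and \(\sigma>0\) is known. The design \(X\in\R^{n\times p}\) is deterministic. Its columns satisfy \(\|X_j\|_2^2\leq n\) and are in general position in the sense of \citet{tibshirani2013}.
\end{assumption}

This assumption is in force everywhere below. It contains the linear model \(\mu=X\beta_0\).

\begin{definition}[Lasso quantities]
For a deterministic \(\lamL>0\), let \(\bL\) minimize
\(\|y-X\beta\|_2^2/(2n)+\lamL\|\beta\|_1\). Put
\begin{gather*}
r=y-X\bL,\qquad
E=\{j:|X_j^\top r|=n\lamL\},\qquad
s=\operatorname{sign}(X_E^\top r),\\
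k=|E|,\qquad
\SE=\frac1nX_E^\top X_E,\qquad
L=\frac1n\|X\bL-\mu\|_2^2 .
\end{gather*}
For \(\delta\in\R^E\), write \(\|\delta\|_\Sigma^2=\delta^\top\SE\delta\).
\end{definition}

General position is used only through two of its consequences: \(\bL\) is unique, and \(X_E\) has full column rank \citep{tibshirani2013}. The KKT conditions give
\begin{align}
X_E^\top r=n\lamL s,\qquad
s_j\hat\beta_{\mathrm L,j}\geq0\ \ (j\in E),\qquad
\hat\beta_{\mathrm L,j}=0\ \ (j\notin E).
\label{eq:kkt}
\end{align}
We also use that \(y\mapsto X\bL\) is \(1\)-Lipschitz \citep{tibshiranitaylor2012}.

\begin{definition}[Correction rule]
Let \(\mathcal G\) be the \(\sigma\)-field generated by \((E,s,r)\). A \emph{correction rule} is a \(\mathcal G\)-measurable vector \(\delta\in\R^E\).
\end{definition}

The correction \eqref{eq:ridge} is a rule whenever \(A\) is \(\mathcal G\)-measurable. This covers every penalty family indexed by the support, as considered by \citet{liu2026b}, and also allows dependence on the signs and the residual. Differences of rules are rules.

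For any \(\delta\in\R^E\), define the realized prediction improvement
\begin{align*}
\Delta(\delta)\coloneqq L-\frac1n\|X\bL+X_E\delta-\mu\|_2^2 .
\end{align*}
Expanding the square and using \(\mu-X\bL=r-\varepsilon\) with \eqref{eq:kkt} recovers the decomposition of \citet{liu2026a,liu2026b}:
\begin{align}
\Delta(\delta)=H(\delta)-2N(\delta),\qquad
H(\delta)\coloneqq2\lamL s^\top\delta-\|\delta\|_\Sigma^2,\qquad
N(\delta)\coloneqq\frac1n\langle X_E\delta,\varepsilon\rangle .
\label{eq:decomposition}
\end{align}

\section{The Noise Term as a Density at Zero}
\label{sec:density}

For \(j,l\in E\), introduce the standardized quantities
\begin{align*}
U_j=\frac{s_jX_j}{\sqrt n},\qquad
b_j=\frac{\sqrt n\,|\hat\beta_{\mathrm L,j}|}{\sigma},\qquad
\xi_j=\frac{U_j^\top\varepsilon}{\sigma},\qquad
\Gamma_{jl}=U_j^\top U_l .
\end{align*}
Then \(0<\Gamma_{jj}\leq1\), and
\begin{align}
\frac\varepsilon\sigma=\frac{r-\mu}{\sigma}+\sum_{j\in E}b_jU_j,
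\qquad
N(\delta)=\frac{\sigma}{\sqrt n}\sum_{j\in E}s_j\delta_j\xi_j .
\label{eq:standardized}
\end{align}
The next proposition is a form of the known description of the Lasso selection event \citep{zhou2014,lee2016}.

\begin{proposition}[Conditional law of the coefficients]
\label{prop:conditional}
Given \(\mathcal G\), the vector \(b\) has a density on \((0,\infty)^E\) proportional to
\begin{align*}
\pi(b)=\exp\Bigl(-\frac12\Bigl\|\frac{r-\mu}{\sigma}+\sum_{j\in E}b_jU_j\Bigr\|_2^2\Bigr).
\end{align*}
As functions of \(b\), the variables \(\xi_j\) satisfy \(\partial_j\pi=-\xi_j\pi\) and \(\partial_j\xi_l=\Gamma_{jl}\).
\end{proposition}

\begin{proof}
Fix a possible value \((F,z)\) of \((E,s)\). The map \((r,\beta)\mapsto r+X_F\beta\) is an affine bijection from \(\{r:X_F^\top r=n\lamL z\}\times\R^F\) onto \(\R^n\), so its Jacobian is constant. By the KKT conditions, the event \(\{(E,s)=(F,z)\}\) corresponds to the product set
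\begin{align*}
\{r:|X_j^\top r|<n\lamL\text{ for }j\notin F\}\times\{\beta:z_j\beta_j\geq0\text{ for }j\in F\}.
\end{align*}
On this set, \(r\) and \(\beta\) are the Lasso residual and coefficients. Writing the Gaussian density of \(y\) in these coordinates proves the first claim. The derivatives follow from \eqref{eq:standardized}.
\end{proof}

Once \(r\) is fixed, the only remaining constraints are \(b_j>0\). Integration by parts therefore produces one boundary term for each selected variable.

\begin{proposition}[Expected noise term]
\label{prop:identity}
If \(\delta\) is a function of \((E,s)\), then
\begin{align*}
\Ex N(\delta)=\lim_{h\downarrow0}\frac{\sigma^2}{nh}\,
\Ex\sum_{j\in E}s_j\delta_j\,\ind\{|\hat\beta_{\mathrm L,j}|\leq h\}.
\end{align*}
\end{proposition}

\begin{proof}
Fix \((F,z)\) and \(j\in F\). Integrate the joint density of \((r,b)\) over the product set above, keeping \(b_j=v\) fixed, and call the result \(\varphi(v)\). The integrand is Gaussian and the domain of integration does not depend on \(v\), so \(\varphi\) is continuous on \([0,\infty)\). Since \(\xi_j\pi=-\partial_j\pi\),
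\begin{align*}
\Ex\bigl[\xi_j\ind\{(E,s)=(F,z)\}\bigr]=\varphi(0)
=\lim_{v\downarrow0}v^{-1}\Prob\bigl((E,s)=(F,z),\,b_j\leq v\bigr).
\end{align*}
Set \(v=\sqrt n\,h/\sigma\) and sum over the finitely many triples \((F,z,j)\), using \eqref{eq:standardized}.
\end{proof}

\section{Estimation of the Noise Term}
\label{sec:estimation}

Proposition~\ref{prop:identity} suggests estimating a density at a boundary point. The biases of the \(k\) terms may add up, so we use a kernel whose order grows with \(k\). The coefficients may also be strongly dependent. The proof shows that this dependence enters only through \(\|\delta\|_\Sigma\).

\subsection{The estimator}

Fix a confidence parameter \(x\geq2\), and set
\begin{align*}
\ell=x+\log(16p),\qquad
T=\sqrt{50\ell},\qquad
m=2+\lceil\log_{16}\max\{k,1\}\rceil,\qquad
B=m^2T .
\end{align*}
Note that \(B\lesssim\ell^{5/2}\). With \(P_i\) the Legendre polynomials, define
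\begin{align*}
K_m(v)=\ind\{0\leq v\leq1\}\sum_{i=0}^{m-1}(2i+1)P_i(1-2v),
\qquad
\psi(v)=TK_m(Tv).
\end{align*}
Lemma~\ref{lem:kernel} shows that, for every polynomial \(q\) of degree less than \(m\),
\begin{align}
\int_0^\infty\psi q=q(0),\qquad
\int_0^\infty|\psi|\leq m,\qquad
|\psi|\leq B .
\label{eq:kernel}
\end{align}

\begin{definition}[Estimated noise term and error bar]
\label{def:estimator}
For \(\delta\in\R^E\), put
\begin{align*}
\widehat N(\delta)&\coloneqq\frac{\sigma}{\sqrt n}\sum_{j\in E}s_j\delta_j\psi(b_j),
&
\widehat\Delta(\delta)&\coloneqq H(\delta)-2\widehat N(\delta),\\
\|\delta\|_*^2&\coloneqq\|\delta\|_\Sigma^2+B^2\|\delta\|_2^2,
&
\err(\delta)&\coloneqq5\sigma\sqrt{\frac xn}\,\|\delta\|_* .
\end{align*}
\end{definition}

All four quantities are observable, and \(\widehat N\) is linear in \(\delta\). In the notation of the introduction, the bandwidth is \(h=\sigma/(T\sqrt n)\).

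\subsection{Concentration bound}

\begin{theorem}[Estimation of the realized noise term]
\label{thm:main}
For every \(\lamL>0\) and every correction rule \(\delta\),
\begin{align*}
\Prob\bigl(|N(\delta)-\widehat N(\delta)|>\err(\delta)\bigr)\leq e^{-x}.
\end{align*}
In particular, the interval \(\widehat\Delta(\delta)\pm2\err(\delta)\) contains \(\Delta(\delta)\) with probability at least \(1-e^{-x}\).
\end{theorem}

\begin{proof}
\emph{Step 1: Normalization and a bounded test function.}
Let \(u=\sqrt{x/2}\). Then \(u\geq1\), \(T\geq10u\) and \(B\geq4T\). Put \(t_j=us_j\delta_j/\|\delta\|_*\), with \(t=0\) if \(\delta=0\), and define
\begin{align*}
w=\Gamma t,\qquad
Y_j=\xi_j-\psi(b_j),\qquad
Z=\sum_{j\in E}t_jY_j .
\end{align*}
The quantities \(t\), \(w\), \(m\) and \(B\) are \(\mathcal G\)-measurable. By construction and the Cauchy--Schwarz inequality,
\begin{align}
t^\top\Gamma t+B^2\|t\|_2^2\leq u^2,\qquad
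|w_j|\leq u\leq B/40,\qquad
|t_j|\leq1 .
\label{eq:normalization}
\end{align}
We have \(N(\delta)-\widehat N(\delta)=\sigma\|\delta\|_*Z/(u\sqrt n)\) and \(6u\leq5\sqrt x\). Since \(-\delta\) is also a rule, it suffices to prove
\begin{align}
\Prob(Z\geq6u^2)\leq e^{-x}/2 .
\label{eq:goal}
\end{align}

We use the test function \(f(z)=1/(1+e^{6u^2-z})\). It satisfies \(0<f<1\), \(0\leq f'\leq f\) and \(|f''|\leq f\). Hence \(f(z+a)\leq e^{|a|}f(z)\) for all real \(a\), and
\begin{align}
\max\bigl\{|f(z+a)-f(z)|,\ |f'(z+a)-f'(z)|\bigr\}\leq2|a|f(z),
\qquad|a|\leq1 .
\label{eq:logistic}
\end{align}
For every \(j\in[p]\), let \(\eta_j=X_j^\top\varepsilon/(\sigma\sqrt n)\) and \(D_j=|\eta_j|\ind\{|\eta_j|>T/5\}\). Each \(\eta_j\) is centered Gaussian with variance at most one, so
\begin{align}
\sum_{j=1}^p\Ex D_j\leq pe^{-T^2/50}=e^{-x}/16 .
\label{eq:tails}
\end{align}
For \(j\in E\) we have \(|\xi_j|=|\eta_j|\), and therefore
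\begin{align}
|Y_j|+|w_j|\leq T/5+D_j+B+B/40\leq1.1B+D_j .
\label{eq:crude}
\end{align}

Let \(\Ex_j\) denote expectation given \(\mathcal G\) and \((b_l)_{l\neq j}\). Steps 2 to 4 show that, for each \(j\in E\),
\begin{align}
\Ex_j\bigl[t_jY_jf(Z)-t_jw_jf'(Z)\bigr]
\leq\Ex_j\Bigl[\Bigl(3B^2t_j^2+\frac{B|t_j|}{\sqrt k}\Bigr)f(Z)+2D_j\Bigr].
\label{eq:coordinate}
\end{align}

\medskip\noindent\emph{Step 2: Coordinates with a large weight.}
Suppose that \(B|t_j|\geq1\). By \eqref{eq:crude}, the integrand on the left of \eqref{eq:coordinate} is at most
\begin{align*}
|t_j|(1.1B+D_j)f(Z)\leq1.1B^2t_j^2f(Z)+D_j ,
\end{align*}
which proves \eqref{eq:coordinate}. In the next two steps we assume \(B|t_j|<1\).

\medskip\noindent\emph{Step 3: Integration by parts in one coordinate.}
Fix the conditioning variables of \(\Ex_j\). Write \(v\) for \(b_j\) and \(\gamma\) for \(\Gamma_{jj}\). By Proposition~\ref{prop:conditional}, there are constants \(\xi_0\) and \(z_0\) such that
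\begin{align*}
\xi_j=\xi_0+\gamma v,\qquad
Z=Z_0-t_j\psi(v),\qquad
Z_0\coloneqq z_0+w_jv .
\end{align*}
The conditional density of \(v\) on \((0,\infty)\) is proportional to \(g(v)=\exp(-\xi_0v-\gamma v^2/2)\). Integrals without limits are taken over \((0,\infty)\).

Since \(|Z-Z_0|\leq B|t_j|<1\), the bounds \eqref{eq:logistic} and \eqref{eq:crude} show that replacing \(Z\) by \(Z_0\) changes the integrand on the left of \eqref{eq:coordinate} by at most
\begin{align}
2Bt_j^2(1.1B+D_j)f(Z)\leq3B^2t_j^2f(Z)+2D_j/B .
\label{eq:replacement}
\end{align}
Put \(G(v)=f(z_0+w_jv)g(v)\). Then \(-G'=\{\xi_jf(Z_0)-w_jf'(Z_0)\}g\), and \(G\) vanishes at infinity. Consequently,
\begin{align}
\Ex_j\bigl[t_jY_jf(Z_0)-t_jw_jf'(Z_0)\bigr]=t_jJ,
\qquad
J\coloneqq\frac{G(0)-\int\psi G}{\int g}.
\label{eq:parts}
\end{align}

\medskip\noindent\emph{Step 4: The boundary error.}
First suppose that \(|\xi_0|\leq T/4\). For complex \(v\) with \(|v|\leq4/T\), we have \(|w_jv|\leq2/5\), and so
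\(\operatorname{Re}e^{-w_jv}\geq e^{-2/5}\cos(2/5)>1/2\).
Thus \(G\) is analytic on this disc, and there
\begin{align*}
|f(z_0+w_jv)|\leq2f(z_0),\qquad
|g(v)|\leq e^{1+8/T^2}\leq e^{1.08}.
\end{align*}
For real \(v\in(0,1/T]\), we have \(g(v)\geq e^{-0.255}\). We also have \(|Z-z_0|\leq1.1\), which gives \(f(Z)\geq e^{-1.1}f(z_0)\). Since \(2e^{2.435}<24\), it follows that
\begin{align*}
S\coloneqq\sup_{|v|\leq4/T}|G(v)|
\leq24\inf_{0<v\leq1/T}f(Z)g(v)
\leq24T\int f(Z)g .
\end{align*}
By Cauchy's estimates, the Taylor polynomial of \(G\) at zero of degree \(m-1\) differs from \(G\) on \([0,1/T]\) by at most \((4/3)4^{-m}S\). Using \eqref{eq:kernel}, \(4^m\geq16\sqrt k\) and \(m\geq2\), we obtain
\begin{align}
|J|\leq32\,m4^{-m}T\,\Ex_jf(Z)\leq\frac{B}{\sqrt k}\,\Ex_jf(Z).
\label{eq:good}
\end{align}

Now suppose that \(|\xi_0|>T/4\). Let \(v_*=(|\xi_0|-\xi_0)/\gamma\geq0\). Then \(g(v_*)=1\), and \(\xi_j\geq|\xi_0|\) for \(v\geq v_*\). Hence
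\begin{align*}
0\leq G(0)\leq1=\int_{v_*}^\infty\xi_jg\leq\int D_jg .
\end{align*}
On \((0,1/T]\) we have \(|\xi_j|>T/4-1/T\geq T/5\geq1\), so \(D_j\geq1\) on that interval. This gives \(|\int\psi G|\leq B\int D_jg\), and therefore
\begin{align}
|t_jJ|\leq(1+1/B)\,\Ex_jD_j .
\label{eq:bad}
\end{align}
Because \(1+3/B\leq2\), the relations \eqref{eq:replacement}--\eqref{eq:bad} prove \eqref{eq:coordinate} in both cases.

\medskip\noindent\emph{Step 5: Summation.}
Take expectations given \(\mathcal G\) in \eqref{eq:coordinate} and sum over \(j\in E\). The terms involving \(w\) combine into
\begin{align*}
\sum_{j\in E}t_jw_jf'(Z)=t^\top\Gamma t\,f'(Z)\leq t^\top\Gamma t\,f(Z).
\end{align*}
By \eqref{eq:normalization}, \(t^\top\Gamma t+3B^2\|t\|_2^2\leq3u^2\) and \(\sum_jB|t_j|/\sqrt k\leq B\|t\|_2\leq u^2\). Taking a further expectation and using \eqref{eq:tails} gives
\begin{align*}
\Ex\bigl[(Z-4u^2)f(Z)\bigr]\leq e^{-x}/8 .
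\end{align*}
The function \((z-4u^2)f(z)\) is at least \(u^2\geq1\) for \(z\geq6u^2\). Since \(f(z)\leq e^{z-6u^2}\), it is at least \(-e^{-2u^2-1}=-e^{-x-1}\) everywhere. Thus
\begin{align*}
\Prob(Z\geq6u^2)\leq(1/8+1/e)\,e^{-x}<e^{-x}/2,
\end{align*}
which is \eqref{eq:goal}.
\end{proof}

\subsection{Special cases}

Suppose that \(\SE+A^\top A\succeq\rho I\) for some \(\rho\in(0,1]\), which may depend on the data. Then \(\|\hat\delta_A\|_2\leq\lamL\sqrt k/\rho\) and \(\|\hat\delta_A\|_\Sigma^2\leq\lamL s^\top\hat\delta_A\leq\lamL^2k/\rho\). Hence
\begin{align}
\err(\hat\delta_A)\lesssim\frac{\sigma\lamL\ell^3}{\rho}\sqrt{\frac kn}.
\label{eq:special}
\end{align}

\paragraph{Ridge and diagonal penalties.}
If \(A^\top A\succeq\lambda_{\mathrm R}I\) with \(\lambda_{\mathrm R}>0\), one may take \(\rho=\min\{\lambda_{\mathrm R},1\}\). The bound \eqref{eq:special} then contains no eigenvalue of the design.

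\paragraph{Least squares and Gram proportional penalties.}
If \(A^\top A\) is a nonnegative multiple of \(\SE\), one may take \(\rho=\lambda_{\min}(\SE)\). Only the realized Gram matrix enters, and no condition is placed on the other attainable supports.

\paragraph{Coefficients of the selected model.}
Let \(\beta^E=\SE^{-1}X_E^\top\mu/n\), let \(\hat\beta_{\mathrm{LS}}=\SE^{-1}X_E^\top y/n\), and let \(c\in\R^E\) be \(\mathcal G\)-measurable. Then \(c^\top(\hat\beta_{\mathrm{LS}}-\beta^E)=N(\SE^{-1}c)\). The interval
\begin{align*}
c^\top\hat\beta_{\mathrm{LS}}-\widehat N(\SE^{-1}c)\pm\err(\SE^{-1}c)
\end{align*}
therefore covers \(c^\top\beta^E\) with probability at least \(1-e^{-x}\). Its half length is at most a universal multiple of \(\ell^3\lambda_{\min}(\SE)^{-1/2}\) times the classical standard error. The coverage is unconditional, whereas that of \citet{lee2016} is conditional on the selected model.

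\subsection{Lower bound}

At a fixed confidence level, the coefficient of \(\sigma\|\delta\|_2/\sqrt n\) in Theorem~\ref{thm:main} has order \(\sqrt{\log(ep)}\,\log^2(ek)\). The factor \(\sqrt{\log p}\) is needed even for an orthogonal design. Write \(\bar\Phi\) for the standard normal tail function.

\begin{proposition}[Lower bound for all estimators]
\label{prop:lower}
There are universal constants \(c,\kappa_0>0\) with the following property. Let \(n=p\), \(X=\sqrt nI_n\) and \(\lamL=\sigma\tau/\sqrt n\), where \(\tau\geq2\) and \(\kappa\coloneqq p\bar\Phi(\tau)\geq\kappa_0\). Let \(\delta=\lamL s\) be the least squares correction. For every measurable \(\widetilde N(y)\), there is a mean \(\mu\) such that, with probability at least \(1/2\),
\begin{align*}
\kappa/8\leq k\leq8\kappa
\qquad\text{and}\qquad
|\widetilde N(y)-N(\delta)|\geq c\,\frac{\sigma\tau}{\sqrt n}\,\|\delta\|_2 .
\end{align*}
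\end{proposition}

If \(\kappa\leq\sqrt p\), then \(\tau\) has order \(\sqrt{\log p}\). The upper and lower bounds then differ by a factor of order \(\log^2k\).

\begin{proof}
By scaling, take \(\sigma=1\). Draw the coordinates \(\mu_j\) independently, equal to \(\tau/2\) with probability \(\omega=\bar\Phi(\tau)/\bar\Phi(\tau/2)\) and equal to zero otherwise. The Mills ratio is decreasing, and its value at \(a>0\) lies between \(a/(1+a^2)\) and \(1/a\). Therefore
\begin{align}
2/5\leq\omega e^{3\tau^2/8}\leq1,
\qquad\text{and in particular}\quad\omega<1/2 .
\label{eq:mills}
\end{align}
Here \(E=\{j:|y_j|\geq\tau\}\). Let \(I=\{j:\tau<y_j\leq\tau+1/\tau\}\subseteq E\). Under the joint law of \((\mu,y)\),
\begin{align*}
\Prob(j\in E)\leq4\bar\Phi(\tau),\qquad
\Prob(j\in I)\geq(1-\omega)(1-e^{-1})\bar\Phi(\tau)\geq\bar\Phi(\tau)/4 .
\end{align*}
For large \(\kappa_0\), Chebyshev's inequality gives \(\kappa/8\leq|I|\leq k\leq8\kappa\) with probability at least \(3/4\).

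Condition on such a \(y\) and on \((\mu_j)_{j\notin I}\). The coordinates \(\mu_j\), \(j\in I\), remain independent. The odds that \(\mu_j=\tau/2\) equal \(\omega e^{\tau y_j/2-\tau^2/8}/(1-\omega)\), which lies in \([1/4,4]\) by \eqref{eq:mills}. Thus
\begin{align*}
N(\delta)=\frac{\lamL}{\sqrt n}\sum_{j\in E}s_j(y_j-\mu_j)
\end{align*}
equals a constant minus \(\lamL\tau/(2\sqrt n)\) times a sum of \(|I|\) independent Bernoulli variables with parameters in \([1/5,4/5]\). By the Berry--Esseen theorem, for a small universal \(c'>0\) and large \(\kappa_0\), this sum lies within \(c'\sqrt{|I|}\) of any given number with probability at most \(1/4\). Moreover, \(\|\delta\|_2=\lamL\sqrt k\leq8\lamL\sqrt{|I|}\). The stated event, with \(c=c'/16\), therefore has joint probability at least \(9/16\). It has probability at least \(1/2\) for some fixed \(\mu\).
\end{proof}

\section{Prediction Improvement: Choosing the Penalty from the Data}
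\label{sec:choice}

In this section there are \(M\geq1\) candidates. Fix \(\alpha\in(0,1)\), and use Definition~\ref{def:estimator} with
\begin{align*}
x=2+\log(M^2/\alpha).
\end{align*}
Then \(\ell\) has order \(\log(epM/\alpha)\).

\subsection{Choice of the penalty matrix}

Let \(\delta_1,\ldots,\delta_M\) be correction rules for the same Lasso fit, and let \(\delta_0=0\) represent the Lasso itself. In this section, subscripts of \(\delta\) index candidates. Define the observable quantity
\begin{align*}
R\coloneqq\max_{0\leq i,j\leq M}
\Bigl\{2\err(\delta_i-\delta_j)-\frac12\|\delta_i-\delta_j\|_\Sigma^2\Bigr\}\geq0 .
\end{align*}
For a probability vector \(\theta=(\theta_0,\ldots,\theta_M)\), write \(\delta_\theta=\sum_i\theta_i\delta_i\). Let \(\hat\theta\) be a measurable maximizer of the concave quadratic function
\begin{align*}
Q(\theta)\coloneqq\frac12\widehat\Delta(\delta_\theta)
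+\frac12\sum_{i=0}^M\theta_i\widehat\Delta(\delta_i)-R(1-\theta_0),
\end{align*}
and set \(\tilde\delta=\delta_{\hat\theta}\). This is \(Q\)-aggregation \citep{dai2012,bellec2018} applied to \(\widehat\Delta\), with a charge for moving away from the Lasso.

\begin{theorem}[Oracle choice of the correction]
\label{thm:oracle}
With probability at least \(1-\alpha\),
\begin{align*}
\Delta(\tilde\delta)\geq\max\Bigl\{0,\ \max_{1\leq i\leq M}\Delta(\delta_i)-2R\Bigr\}.
\end{align*}
If \(E=\varnothing\), then \(R=0\). Otherwise,
\begin{align}
R\leq\frac{50\sigma^2x}{n}\Bigl(1+\frac{B^2}{\lambda_{\min}(\SE)}\Bigr)
\lesssim\frac{\sigma^2\ell^6}{n\,\lambda_{\min}(\SE)} .
\label{eq:fast}
\end{align}
If \(\delta_i=\hat\delta_{A_i}\) with \(A_i^\top A_i\succeq\rho I\) for some \(\rho>0\) and all \(i\geq1\), then also
\begin{align}
R\leq\frac{50\sigma^2x}{n}+\frac{10\sigma\lamL B}{\rho}\sqrt{\frac{xk}{n}} .
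\label{eq:free}
\end{align}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to the rules \(\delta_i-\delta_j\) with \(i<j\), of which there are at most \(M^2\). With probability at least \(1-e^{-2}\alpha\),
\begin{align}
|(N-\widehat N)(\delta_i-\delta_j)|\leq\err(\delta_i-\delta_j)
\qquad\text{for all }i,j .
\label{eq:pairs}
\end{align}
Fix \(i\), and let \(\mathbf e_i\) be the corresponding vertex of the simplex. The quadratic part of \(Q\) is \(-\|\delta_\theta\|_\Sigma^2/2\), so optimality of \(\hat\theta\) gives
\(Q(\hat\theta)\geq Q(\mathbf e_i)+\|\tilde\delta-\delta_i\|_\Sigma^2/2\).
With \(V=\sum_j\hat\theta_j\|\delta_j-\tilde\delta\|_\Sigma^2\), we have
\begin{align*}
\sum_j\hat\theta_j\widehat\Delta(\delta_j)=\widehat\Delta(\tilde\delta)-V,
\qquad
V+\|\tilde\delta-\delta_i\|_\Sigma^2=\sum_j\hat\theta_j\|\delta_j-\delta_i\|_\Sigma^2 .
\end{align*}
It follows that
\begin{align*}
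\widehat\Delta(\tilde\delta)-\widehat\Delta(\delta_i)
\geq\frac12\sum_j\hat\theta_j\|\delta_j-\delta_i\|_\Sigma^2+R(1-\hat\theta_0)-R\,\ind\{i\neq0\}.
\end{align*}
The difference \(\Delta-\widehat\Delta=-2(N-\widehat N)\) is linear. By \eqref{eq:pairs} and the definition of \(R\),
\begin{align*}
\Delta(\tilde\delta)-\Delta(\delta_i)
\geq-R(1-\hat\theta_i)+R(1-\hat\theta_0)-R\,\ind\{i\neq0\}.
\end{align*}
The right side is zero for \(i=0\) and at least \(-2R\) otherwise. Since \(\Delta(\delta_0)=0\), the first claim follows.

For the bounds on \(R\), put \(a=5\sigma\sqrt{x/n}\) and \(d=\delta_i-\delta_j\). We use the inequality \(2cv-v^2/2\leq2c^2\) with \(v=\|d\|_\Sigma\). Together with
\begin{align*}
\err(d)\leq a\bigl(1+B^2/\lambda_{\min}(\SE)\bigr)^{1/2}\|d\|_\Sigma
\end{align*}
and \(\lambda_{\min}(\SE)\leq1\), it gives \eqref{eq:fast}. Under the last assumption, each matrix \((\SE+A_i^\top A_i)^{-1}\) lies between \(0\) and \(\rho^{-1}I\), so \(\|d\|_2\leq\lamL\sqrt k/\rho\). The bound \(\err(d)\leq a\|d\|_\Sigma+aB\|d\|_2\) then gives \eqref{eq:free}.
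\end{proof}

\begin{remark}[The output is a generalized ridge refit]
Let \(\delta_i=\hat\delta_{A_i}\) for \(i\geq1\), and suppose that \(\hat\theta_0<1\). The matrix
\(W=\sum_{i\geq1}\hat\theta_i(\SE+A_i^\top A_i)^{-1}\)
satisfies \(0\prec W\preceq\SE^{-1}\). Hence \(\tilde\delta\) has the form \eqref{eq:ridge} with \(A^\top A=W^{-1}-\SE\succeq0\).
\end{remark}

\paragraph{The remainder relative to the Lasso loss.}
Lemma~\ref{lem:lasso} gives \(k\lesssim\ell(1+nL/\sigma^2)\) with probability at least \(1-e^{-x}\). This event and \eqref{eq:pairs} hold together with probability at least \(1-\alpha\), and on them \eqref{eq:free} yields
\begin{align*}
\max_{0\leq i\leq M}\Delta(\delta_i)-\Delta(\tilde\delta)
\lesssim\frac{\sigma^2\ell}{n}+\frac{\lamL\ell^{7/2}}{\rho}\sqrt{L+\frac{\sigma^2}{n}} .
\end{align*}
Suppose that \(\rho\) is fixed and \(\lamL\lesssim\sigma\sqrt{\ell/n}\). The right side is then \(o(L)\) whenever \(nL/(\sigma^2\ell^8)\to\infty\). In this regime, for every design and signal, the procedure removes at least as large a fraction of the Lasso loss as the best candidate, up to \(o(1)\).

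\subsection{Joint choice of the penalty and the Lasso tuning parameter}

Now give candidate \(i\in[M]\) its own deterministic Lasso parameter and a correction rule \(\delta_i\) for that Lasso fit. Attach the index \(i\) to all quantities computed from this fit. Let \(\hat\mu_i\) be the corrected fitted vector, let \(\mathcal L_i=\|\hat\mu_i-\mu\|_2^2/n\) be its loss, and put \(\nu=\sigma\sqrt{\ell/n}\). Define
\begin{align*}
C_i&\coloneqq\frac1n\|y-\hat\mu_i\|_2^2+\frac{2\sigma^2k_i}{n}+2\widehat N_i(\delta_i),\\
\Pi_i&\coloneqq2\err_i(\delta_i)+6\nu\bigl(\|\delta_i\|_{\Sigma_i}+\sigma\sqrt{k_i/n}\bigr)+14\nu^2 .
\end{align*}
The criterion \(C_i\) is Mallows' \(C_p\) with one additional term for selection.

\begin{theorem}[Joint tuning]
\label{thm:joint}
Let \(\hat\imath\) minimize \(C_i+\Pi_i\). With probability at least \(1-\alpha\),
\begin{align}
\Bigl|C_i-\frac1n\|\varepsilon\|_2^2-\mathcal L_i\Bigr|\leq6\nu\sqrt{\mathcal L_i}+\Pi_i
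\qquad\text{for all }i,
\label{eq:cp}
\end{align}
and
\begin{align*}
\sqrt{\mathcal L_{\hat\imath}}\leq\min_{1\leq i\leq M}\sqrt{\mathcal L_i+2\Pi_i}+6\nu .
\end{align*}
\end{theorem}

For the corrections covered by \eqref{eq:special}, the remainder \(\Pi_i\) again grows like \(\sqrt{k_i}\).

\begin{proof}
Let \(\zeta_i=(X\hat\beta_{\mathrm L}^{(i)}-\mu)/\sigma\), where \(\hat\beta_{\mathrm L}^{(i)}\) is the Lasso solution of candidate \(i\). Expanding the residual sum of squares gives
\begin{align*}
C_i-\frac1n\|\varepsilon\|_2^2-\mathcal L_i
=-\frac{2\sigma^2}{n}\bigl(\langle\zeta_i,\varepsilon/\sigma\rangle-k_i\bigr)
-2(N_i-\widehat N_i)(\delta_i).
\end{align*}
Apply Lemma~\ref{lem:lasso} and Theorem~\ref{thm:main} to every candidate. The total failure probability is at most \(2Me^{-x}\leq\alpha\). Since \(\sigma\|\zeta_i\|_2/\sqrt n\leq\sqrt{\mathcal L_i}+\|\delta_i\|_{\Sigma_i}\), we obtain \eqref{eq:cp}. The definition of \(\hat\imath\) then implies, for every \(i\),
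\begin{align*}
\bigl(\sqrt{\mathcal L_{\hat\imath}}-3\nu\bigr)^2
\leq\bigl(\sqrt{\mathcal L_i}+3\nu\bigr)^2+2\Pi_i
\leq\bigl(\sqrt{\mathcal L_i+2\Pi_i}+3\nu\bigr)^2 .
\end{align*}
Taking square roots completes the proof.
\end{proof}

\subsection{Relation to the risk estimation literature}

For the Lasso itself, the number of selected variables is an unbiased estimate of the degrees of freedom \citep{zou2007,tibshiranitaylor2012}. \citet{belleczhang2021} bound the fluctuations of the resulting risk estimate and derive oracle inequalities. Lemma~\ref{lem:lasso} is a tail bound of that type, proved by a classical Gaussian change of variables \citep{ramer1974}.

Refitting adds the search degrees of freedom of \citet{tibshirani2015}, who computed them for orthogonal designs. In the orthogonal case, \citet{deledalle2013} estimate the risk of hard thresholding consistently by smoothing at the threshold, which is a precedent for our use of a kernel. The closest work for general designs is \citet{mikkelsen2018}. They express the missing term through boundary integrals, and Proposition~\ref{prop:identity} can be read as an evaluation of such integrals. For least squares refitting they also propose an estimate based on smoothing the model size along the Lasso path, and they assess it by simulation. Theorem~\ref{thm:main} gives a finite sample guarantee for a different estimate, covers every penalty matrix, and concerns the realized loss.

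Another approach adds artificial noise to the response \citep{tian2020,oliveira2024}. It applies to very general procedures and is unbiased at an inflated noise level, with the original risk recovered in a limit. Approximate leave-one-out formulas that hold the support fixed fail for the least squares refit, as \citet{obuchi2016} observed. Improvement guarantees for particular refits, under conditions on the tuning level, appear in \citet{chzhen2019} and \citet{liu2026a}. They make no comparison with the best refit in a family. We know of no earlier result for general fixed designs with the accuracy \eqref{eq:intro-main} or the remainder \eqref{eq:fast}.

Among the tools, the coordinatewise conditioning in Theorem~\ref{thm:main} is in the spirit of Stein's method for concentration \citep{chatterjee2007}. Legendre kernels are standard \citep{tsybakov2009}, and the deterministic argument in Theorem~\ref{thm:oracle} follows \citet{bellec2018}.

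\section{Conclusion}

The noise term of a Lasso refit can be estimated from the selected coefficients that lie near zero, with nearly the best possible accuracy. It is therefore possible to check from the data whether a correction improves prediction, and to choose the penalty matrix with an oracle guarantee, without recovering the support. The results rely on Gaussian noise of known variance, and the numerical constants are conservative. For unregularized refitting, the error bar remains valid but widens when the selected Gram matrix is nearly singular. We do not know whether this dependence, or the factor \(\log^2k\), can be removed.

\appendix

\section{Proofs of Technical Lemmas}

\begin{lemma}[Boundary kernel]
\label{lem:kernel}
The function \(\psi\) satisfies \eqref{eq:kernel}.
\end{lemma}

\begin{proof}
The functions \(\sqrt{2i+1}\,P_i(1-2v)\), \(0\leq i<m\), form an orthonormal basis of the polynomials of degree less than \(m\) in \(L^2[0,1]\). Since \(P_i(1)=1\), expansion in this basis gives \(\int_0^1K_mq=q(0)\). It also gives \(\int_0^1K_m^2=\sum_{i<m}(2i+1)=m^2\), and hence \(\int_0^1|K_m|\leq m\). The bound \(|P_i|\leq1\) on \([-1,1]\) gives \(|K_m|\leq m^2\). Rescaling by \(T\) proves the claim.
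\end{proof}

\begin{lemma}[Noise term and model size of the Lasso]
\label{lem:lasso}
Let \(\zeta=(X\bL-\mu)/\sigma\), \(x\geq2\) and \(\ell=x+\log(16p)\). With probability at least \(1-e^{-x}\),
\begin{align*}
|\langle\zeta,\varepsilon/\sigma\rangle-k|\leq3\sqrt\ell\,\bigl(\|\zeta\|_2+\sqrt k\bigr)+7\ell
\qquad\text{and}\qquad
k\lesssim\ell\,(1+\|\zeta\|_2^2).
\end{align*}
\end{lemma}

\begin{proof}
By scaling, take \(\sigma=1\). The map \(\varepsilon\mapsto\zeta\) is \(1\)-Lipschitz. By \eqref{eq:kkt}, its derivative is almost everywhere the orthogonal projection onto the column space of \(X_E\). For \(|a|\leq1/2\), the map \(\varepsilon\mapsto\varepsilon-a\zeta\) is therefore a bi-Lipschitz bijection of \(\R^n\) with Jacobian \((1-a)^k\). A change of variables gives
\begin{align*}
\Ex\Bigl[(1-a)^k\exp\bigl(a\langle\zeta,\varepsilon\rangle-a^2\|\zeta\|_2^2/2\bigr)\Bigr]=1 .
\end{align*}
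Use \(\log(1-a)\geq-a-a^2\) and Markov's inequality, with both signs of \(a\). For each fixed \(a\in(0,1/2]\), with probability at least \(1-2e^{-\ell}\),
\begin{align}
|\langle\zeta,\varepsilon\rangle-k|\leq a\bigl(\|\zeta\|_2^2/2+k\bigr)+\ell/a .
\label{eq:ramer}
\end{align}

Let \(d\) be a median of \(\|\zeta\|_2\). Gaussian concentration gives \(|\|\zeta\|_2-d|\leq\sqrt{2\ell}\) with probability at least \(1-e^{-\ell}\). Put \(S_i=d+\sqrt i+\sqrt\ell\), and apply \eqref{eq:ramer} with \(a=\sqrt\ell/(2S_i)\) for each \(i=0,\ldots,p\). On the intersection of these events, \(\|\zeta\|_2^2/2+k\leq S_k^2\). The choice \(i=k\) then gives
\begin{align*}
|\langle\zeta,\varepsilon\rangle-k|\leq\frac52\sqrt\ell\,S_k
\leq3\sqrt\ell\,\bigl(\|\zeta\|_2+\sqrt k\bigr)+7\ell .
\end{align*}

For \(F\subseteq[p]\), let \(\mathcal P_F\) be the projection onto the span of \(\mu\) and the columns of \(X_F\). By Gaussian concentration and \(\sum_Fp^{-|F|}\leq e\), with probability at least \(1-e^{1-\ell}\),
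\begin{align*}
\|\mathcal P_F\varepsilon\|_2\leq\sqrt{|F|+1}+\sqrt{2(\ell+|F|\log p)}
\lesssim\sqrt{\ell(|F|+1)}
\qquad\text{for all }F .
\end{align*}
Since \(\mathcal P_E\zeta=\zeta\), the first claim now implies
\begin{align*}
k\lesssim\|\zeta\|_2\sqrt{\ell(k+1)}+\sqrt{\ell k}+\ell .
\end{align*}
Solving for \(k\) gives the second claim. The total failure probability is at most \((2p+3+e)e^{-\ell}\leq e^{-x}\).
\end{proof}

\end{document}
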